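# MONOTONE OPERATORS WITH THE RANGE CONDITION IN HADAMARD SPACES ARE SUBDIFFERENTIALS AT INFINITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a monotone operator satisfying the range condition on an arbitrary Hadamard space. We attach to $A$ a recession function on the cone at infinity. We prove that this function is convex and that the rescaled resolvents of $A$ converge to its proximal mappings. If the space has finite telescopic dimension, or if $A$ has a compact resolvent, the recession function is positive on the boundary exactly when the set of zeros is nonempty and contains no ray. We also prove that nonempty bounded zero sets of such operators are always stable under resolvent convergence if and only if each point of the space has a bounded Voronoi cell relative to some finite set. For geodesically complete spaces this means local compactness. In spaces that are locally compact or have finite telescopic dimension, we obtain a Wolff-type theorem and the exact distance from a nonexpansive mapping to the fixed point free ones.

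**Key Words and Phrases:** Monotone operator, recession function, coercivity, Busemann function, stability of zeros, Hadamard space.

**2020 Mathematics Subject Classification:** 47H05, 47H09, 47H10, 53C23.

## 1. Problem description

Let $A$ be a monotone operator satisfying the range condition on a Hadamard space $X$. We study the problem of

$$\text{finding } x\in\mathbb D(A)\ \text{ such that }\ \mathbf 0\in Ax. \tag{1.1}$$

Following work in Hilbert spaces [24] and Hadamard manifolds [2], Ranjbar [22] characterized the solvability of (1.1) by a coercivity condition. He also proved [22, Theorem 5.1] that the solution set is nonempty and bounded if and only if the following holds.

- **R2**: for some $z\in X$ and $\delta>0$, each $x\in\mathbb D(A)$ with $d(x,z)>\delta$ admits $(y,y^*)\in gra(A)$ with $d(y,z)<d(x,z)$ and $\langle y^*,\overrightarrow{yx}\rangle>0$.

This condition asks for a separate test point for every distant $x$. For a maximal monotone operator on $\mathbb R^n$ much more is known. The closure of its range is convex [20], and at large scale the operator is the subdifferential of the support function of that range [3, 18]. The zero set is nonempty and bounded exactly when this function is positive on the unit sphere, and the property survives small perturbations (see [23, Chapter 12]).

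In a Hadamard space the values of $A$ lie in no natural linear space, and $A$ need not have a potential. This raises three questions.

- Is $A$ still governed at infinity by a convex function?
- Does the sign of that function detect the zeros of $A$?
- In which spaces is **R2** stable under perturbation?

Theorem 3.2 answers the first question affirmatively in every Hadamard space. It constructs a convex function $A^\infty$ on the cone at infinity whose proximal mappings are the scaling limits of the resolvents of $A$. On the closure of its domain, its gradient flow is the scaling limit of the proximal point algorithm.

Theorems 4.3 and 5.1 answer the second question when $X$ has finite telescopic dimension or $A$ has a compact resolvent. The first class contains all finite-dimensional and all Gromov hyperbolic Hadamard spaces, locally compact or not. Some hypothesis is needed (Example 6.4), and we do not determine all spaces in which the criterion is valid. Theorem 5.2 answers the third question completely, for stability under pointwise convergence of resolvents.

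The closest earlier results concern convex functions. Their asymptotic slopes were studied by Kapovich, Leeb and Millson [12] and Hirai [10], and the escape of their gradient flows by Caprace and Lytchak [8] and Hirai and Sakabe [11]. In that setting convexity at infinity is inherited from the function itself. For nonexpansive mappings, Karlsson and Margulis [14] and Gaubert and Vigeral [9] describe the direction and speed of escape from a fixed starting point. This corresponds to the apex of the cone in Theorem 3.2. Finite tests for bounded fixed point sets in finite-dimensional normed spaces appear in [17], and a linear relative of our Voronoi condition appears in [19].

## 2. Basic definitions and preliminaries

General references are [4, 7]. Throughout, $(X,d)$ is a Hadamard space, $o\in X$ is a base point, and $|x|=d(o,x)$. Thus

$$d^2((1-\theta)x\oplus\theta y,z)\le(1-\theta)d^2(x,z)+\theta d^2(y,z)-\theta(1-\theta)d^2(x,y). \tag{2.1}$$

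The quasilinearization of [6] satisfies the Cauchy–Schwarz inequality

$$\langle\overrightarrow{ab},\overrightarrow{ce}\rangle:=\tfrac12\big(d^2(a,e)+d^2(b,c)-d^2(a,c)-d^2(b,e)\big)\le d(a,b)\,d(c,e). \tag{2.2}$$

The projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive. Every decreasing family of nonempty bounded closed convex sets has a common point.

The dual $X^*$ of [1] consists of the classes $[t\overrightarrow{ab}]$, which act by $t\langle\overrightarrow{ab},\cdot\rangle$. An operator $A:X\to2^{X^*}$ is *monotone* if $\langle x^*-y^*,\overrightarrow{yx}\rangle\ge0$ whenever $x^*\in Ax$ and $y^*\in Ay$. It satisfies the *range condition* if for all $x\in X$ and $\lambda>0$ there is $z$ with $[\frac1\lambda\overrightarrow{zx}]\in Az$. We write $\mathcal M(X)$ for the class of operators with both properties.

For $A\in\mathcal M(X)$ the point $z=J_\lambda x$ is unique, $J_\lambda$ is nonexpansive, and its fixed point set is the closed convex set $A^{-1}(\mathbf 0)$ [15]. For $z=J_\lambda x$ and $w=J_\mu y$, monotonicity reads

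$$\frac{d^2(z,x)+d^2(z,w)-d^2(x,w)}{\lambda}+\frac{d^2(w,y)+d^2(w,z)-d^2(y,z)}{\mu}\le0. \tag{2.3}$$

Conversely, any family of mappings $J_\lambda:X\to X$ satisfying (2.3) is the resolvent family of the operator in $\mathcal M(X)$ whose graph consists of the pairs $(J_\lambda x,[\frac1\lambda\overrightarrow{(J_\lambda x)x}])$. By the comparison form of the law of cosines, this includes the resolvents of a monotone vector field on a Hadamard manifold whenever they are everywhere defined.

Let $f$ be proper, convex and lower semicontinuous. Then $\partial f\in\mathcal M(X)$, its zeros are the minimizers of $f$, and its resolvents are the proximal mappings [1, 15]. The point $z=\operatorname{prox}_{\lambda f}(x)$ satisfies

$$f(z)+\frac{d^2(x,z)}{2\lambda}+\frac{d^2(z,y)}{2\lambda}\le f(y)+\frac{d^2(x,y)}{2\lambda}\qquad(y\in X). \tag{2.4}$$

**Lemma 2.1.** *Let $A\in\mathcal M(X)$.*

(i) *If $x=J_\nu y$, then $d(x,J_\lambda x)\le\lambda\,d(x,y)/\nu$.*

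(ii) *If $K$ is nonempty, closed and convex, $J_1K\subset K$, and $p$ is a zero of $A$, then $P_Kp$ is a zero of $A$.*

*Proof.* (i) Put $\delta=d(x,J_\lambda x)$. Apply (2.3) to $J_\nu y$ and $J_\lambda x$, and use $d(y,J_\lambda x)\le d(x,y)+\delta$. This gives $\delta^2/\lambda\le\delta\,d(x,y)/\nu$.

(ii) The point $J_1P_Kp$ lies in $K$ and is no farther from $p$ than $P_Kp$. So the two points coincide. □

The *cone at infinity* $C$ is the set of geodesic rays $v:[0,\infty)\to X$ of constant speed $|v|\ge0$ with $v(0)=o$. Its metric is

$$d_\infty(v,w)=\lim_{t\to\infty}\frac{d(v(t),w(t))}t.$$

The unit speed rays form the boundary $\partial X$. The space $C$ is the Euclidean cone over $\partial X$ with the angular metric $\angle$, and it is a Hadamard space [7, Chapter II.9 and Theorem II.3.14]. Put

$$v\cdot w=\tfrac12\big(|v|^2+|w|^2-d_\infty^2(v,w)\big)=|v||w|\cos\angle(v,w).$$

For a family $(x_t)_{t>0}$ in $X$ we write $x_t\sim v$ if $d(x_t,v(t))/t\to0$ as $t\to\infty$.

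By (2.1), the function $t\mapsto d^2(x,v(t))-t^2|v|^2$ is convex. Hence

$$\frac{d^2(x,v(t))-|x|^2-t^2|v|^2}{2t}\quad\text{increases with } t \text{ to a limit } b_v(x). \tag{2.5}$$

For $\xi\in\partial X$, the function $b_\xi$ is the Busemann function vanishing at $o$, and $b_{s\xi}=sb_\xi$. Thus $b_v$ is convex and $|v|$-Lipschitz. A change of base point identifies the cones isometrically and changes each $b_v$ by a constant.

**Lemma 2.2.** *Let $v,w\in C$ and $x\in X$.*

(i) *$b_w(v(t))/t\to-v\cdot w$.*

(ii) *$|b_v(x)-b_w(x)|\le|x|\,d_\infty(v,w)$.*

(iii) *If $z_t\sim v$, then $(d^2(x,z_t)-|z_t|^2)/(2t)\to b_v(x)$.*

*Proof.* By (2.5), the quotient
$$\frac{d^2(v(s),w(t))-s^2|v|^2-t^2|w|^2}{2st}$$
is nondecreasing in each variable. Its iterated limit therefore equals its diagonal limit, which is (i). By (2.2), the function $z\mapsto d^2(x,z)-|z|^2$ is $2|x|$-Lipschitz. This gives (ii) and (iii). □

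A *horofunction* is a pointwise limit of functions $d(\cdot,x_\alpha)-|x_\alpha|$ along a net with $|x_\alpha|\to\infty$. It is convex and $1$-Lipschitz. Without local compactness it need not be a Busemann function, and it may even be constant.

The space $X$ has *finite telescopic dimension* if the geometric dimensions of its asymptotic cones are uniformly bounded. We use the following facts.

**Theorem 2.3.** [8, Theorem 1.3 and Proposition 2.1] *Let $X$ have finite telescopic dimension. Then $(\partial X,\angle)$ is finite-dimensional. Moreover, there are $\kappa<1/\sqrt2$ and $D>0$ such that every bounded set $Y\subset X$ with $\operatorname{diam}Y>D$ has circumradius at most $\kappa\operatorname{diam}Y$.*

## 3. The recession function

For $A\in\mathcal M(X)$ we define the *recession function* $A^\infty:C\to(-\infty,+\infty]$ by

$$A^\infty(v)=\sup_{x\in X,\ \lambda>0}\frac{b_v(J_\lambda x)-b_v(x)}{\lambda}.$$

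In a Hilbert space this is the support function of the range of $A$. In a curved space the terms of the supremum need not be convex in $v$.

Our tool is the next lemma. Part (i) is a proximal form of known facts about gradient curves [8, Section 4], [11]. Part (ii) transfers an inequality from an arbitrary convex Lipschitz function to a Busemann function.

**Lemma 3.1.** *Let $g:X\to\mathbb R$ be convex and $L$-Lipschitz, with $g(o)=0$. Put*
$$g^\infty(v)=\lim_{t\to\infty}\frac{g(v(t))}t,\qquad g_t(x)=\min_{y\in X}\Big\{g(y)+\frac{d^2(x,y)}{2t}\Big\}.$$
*Then $g^\infty+\frac12|\cdot|^2$ has a unique minimizer $u=\pi(g)$ in $C$, and the following hold.*

(i) *$|u|\le L$, $\ g_t(o)/t\to-\frac12|u|^2$, and $g^\infty(v)\ge-u\cdot v$ for all $v\in C$.*

(ii) *If $T:X\to X$ is nonexpansive, $c\in\mathbb R$ and $g\circ T\le g+c$, then $b_u\circ T\le b_u+c$.*

*Proof.* Let $p_t=\operatorname{prox}_{tg}(o)$ and $e(t)=g_t(o)/t\le0$. Let $\gamma_t:[0,t]\to X$ be the constant speed geodesic from $o$ to $p_t$. For $s\le t$, convexity gives
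$$g(\gamma_t(s))+\frac{|\gamma_t(s)|^2}{2s}\le s\,e(t).$$
Hence (2.4) yields
$$d^2(p_s,\gamma_t(s))\le2s^2\big(e(t)-e(s)\big).$$
So $e$ is nondecreasing, with a limit $e_\infty\le0$. Put $\varepsilon_s=\sqrt{2(e_\infty-e(s))}$. Convexity of the metric gives $d(\gamma_s(a),\gamma_t(a))\le a\varepsilon_s$ for $a\le s\le t$. Therefore $\gamma_t$ converges pointwise to some $u\in C$, and $d(p_s,u(s))\le s\varepsilon_s$. Thus $p_t\sim u$ and $e_\infty=g^\infty(u)+\frac12|u|^2$.

Now use (2.4) for $p_t$ with $y=v(t)$, divide by $t$, and let $t\to\infty$:
$$g^\infty(u)+\tfrac12|u|^2+\tfrac12d_\infty^2(u,v)\le g^\infty(v)+\tfrac12|v|^2.$$
So $u$ is the unique minimizer, and
$$g^\infty(u)+|u|^2\le g^\infty(v)+u\cdot v\qquad(v\in C).$$
The right side is positively homogeneous in $v$ and bounded below, hence nonnegative. Taking $v=0$ and $v=u$ shows that $g^\infty(u)=-|u|^2$. Since $g^\infty(u)\ge-L|u|$, part (i) follows.

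For (ii), fix $x$ and let $q_t=\operatorname{prox}_{tg}(x)$. Since $d(p_t,q_t)\le|x|$, we have $q_t\sim u$. Testing each minimum with the minimizer of the other gives
$$\frac{d^2(x,q_t)-|q_t|^2}{2t}\le g_t(x)-g_t(o)\le\frac{d^2(x,p_t)-|p_t|^2}{2t}.$$
By Lemma 2.2(iii), $g_t-g_t(o)\to b_u$ pointwise. Moreover,
$$g_t(Tx)\le g(Tq_t)+\frac{d^2(Tx,Tq_t)}{2t}\le g_t(x)+c.$$
Subtract $g_t(o)$ and let $t\to\infty$. □

We come to the main theorem.

**Theorem 3.2.** *Let $X$ be any Hadamard space and $A\in\mathcal M(X)$.*

(i) *$A^\infty$ is proper, positively homogeneous, lower semicontinuous and convex on $C$.*

(ii) *If $\lambda>0$ and $x_t\sim v$, then*
$$J_{\lambda t}\,x_t\ \sim\ \operatorname{prox}_{\lambda A^\infty}(v).$$

(iii) *Let $(G_s)$ be the gradient flow of $A^\infty$. If $x_t\sim v$, where $v$ lies in the closure of $\{A^\infty<\infty\}$, then for all $\mu,s>0$,*
$$J_\mu^{\lfloor st/\mu\rfloor}x_t\ \sim\ G_sv.$$

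*Proof.* (i) Homogeneity and $A^\infty(0)=0$ are clear. Lower semicontinuity follows from Lemma 2.2(ii).

Suppose $A^\infty(v)$ and $A^\infty(w)$ are finite, and let $0<\theta<1$. Put
$$g=(1-\theta)b_v+\theta b_w,\qquad c=(1-\theta)A^\infty(v)+\theta A^\infty(w).$$
Then $g\circ J_\lambda\le g+\lambda c$ for all $\lambda$, so Lemma 3.1(ii) gives $A^\infty(\pi(g))\le c$. By Lemma 2.2(i), the function $g^\infty+\frac12|\cdot|^2$ differs by a constant from
$$\tfrac12\big((1-\theta)d_\infty^2(\cdot,v)+\theta d_\infty^2(\cdot,w)\big).$$
Its minimizer $\pi(g)$ is therefore the point $(1-\theta)v\oplus\theta w$ of $C$. This proves convexity.

(ii) Replacing $(J_\mu)$ by $(J_{\lambda\mu})$, we may assume that $\lambda=1$. By nonexpansiveness we may assume that $x_t=v(t)$. Put $z_t=J_t(v(t))$. For $y\in X$, $\mu>0$ and $y'=J_\mu y$, inequality (2.3) gives

$$\frac{d^2(y',z_t)-d^2(y,z_t)}{\mu}\le\frac{d^2(y',v(t))-d^2(y',z_t)-d^2(z_t,v(t))}{t}. \tag{3.1}$$

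For fixed $y$ and $\mu$, the left side is at least $-K(1+d(y',z_t))$ for some constant $K$. Hence $|z_t|=O(t)$.

Fix any sequence of parameters $t\to\infty$, and let $\lim$ denote the limit along a free ultrafilter on it. For $x\in X$ and $a\in C$ put
$$r=\lim\frac{|z_t|}t,\qquad g(x)=\lim\frac{d^2(x,z_t)-|z_t|^2}{2t},$$
$$\beta(a)=\lim\frac{d^2(z_t,a(t))-|z_t|^2-t^2|a|^2}{2t^2}.$$
The function $g$ is convex and $r$-Lipschitz, and $g(o)=0$. Let $u=\pi(g)$, so that $|u|\le r$.

Apply (2.5) to the point $z_t$ and the ray $a$ at the times $s\le t$, and divide by $t$. We obtain $g(a(s))/s\le\beta(a)\le\lim b_a(z_t)/t$. Letting $s\to\infty$ and using Lemma 3.1(i) gives

$$-u\cdot a\le\beta(a)\le\lim\frac{b_a(z_t)}t. \tag{3.2}$$

Next divide (3.1) by $2t$ and pass to the limit:
$$g\circ J_\mu\le g+\mu\big(-r^2-\beta(v)\big)\qquad(\mu>0).$$
Lemma 3.1(ii) and (3.2) now yield

$$A^\infty(u)\le-r^2-\beta(v)\le-r^2+u\cdot v. \tag{3.3}$$

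Let $w=\operatorname{prox}_{A^\infty}(v)$. By the definition of $A^\infty$, Lemma 2.2(i) and (3.2),

$$A^\infty(w)\ge\lim\frac{b_w(z_t)-b_w(v(t))}t\ge\beta(w)+w\cdot v. \tag{3.4}$$

The point $w$ minimizes $\Phi(a)=A^\infty(a)+\frac12|a|^2-a\cdot v$. Combining this with (3.3) and (3.4), we get
$$\beta(w)+\tfrac12|w|^2\le\Phi(w)\le\Phi(u)\le-r^2+\tfrac12|u|^2\le-\tfrac12r^2.$$
Consequently
$$\lim\frac{d^2(z_t,w(t))}{t^2}=r^2+|w|^2+2\beta(w)\le0.$$
The sequence of parameters was arbitrary, so $z_t\sim w$.

(iii) We use the standard recursion from the generation theory of semigroups [16]. Let $x=J_\nu y$, $K=d(x,y)/\nu$ and $a_{n,m}=d^2(J_\mu^nx,J_\lambda^mx)$. By (2.3),
$$(\lambda+\mu)a_{n,m}\le\lambda a_{n-1,m}+\mu a_{n,m-1}.$$
By Lemma 2.1(i) and nonexpansiveness, $a_{n,0}\le(n\mu K)^2$ and $a_{0,m}\le(m\lambda K)^2$. Induction gives

$$a_{n,m}\le K^2\big((n\mu-m\lambda)^2+n\mu^2+m\lambda^2\big), \tag{3.5}$$

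because the right side satisfies the recursion with equality.

Write $Q_\lambda=\operatorname{prox}_{\lambda A^\infty}$. On the closure of the domain of $A^\infty$ we have $G_s=\lim_mQ_{s/m}^m$, this mapping is nonexpansive, and $Q_\varepsilon v\to v$ as $\varepsilon\to0$ [4, Sections 2.2 and 5.1].

Fix $\varepsilon>0$ and $m\ge1$. Apply (3.5) to $x=J_{\varepsilon t}x_t$, with $n=\lfloor st/\mu\rfloor$ and $\lambda=st/m$. By (ii), the corresponding constants $K$ tend to $K_\varepsilon=d_\infty(v,Q_\varepsilon v)/\varepsilon$, and
$$J_{st/m}^mJ_{\varepsilon t}x_t\sim Q_{s/m}^mQ_\varepsilon v.$$
Therefore
$$\limsup_{t\to\infty}\frac{d\big(J_\mu^nx_t,(G_sv)(t)\big)}t\le d_\infty(v,Q_\varepsilon v)+\frac{K_\varepsilon s}{\sqrt m}+d_\infty\big(Q_{s/m}^mQ_\varepsilon v,G_sv\big).$$
Let $m\to\infty$ and then $\varepsilon\to0$. □

**Remark 3.3.** In a Hilbert space, (ii) says that the vectors $v-J_t(tv)/t$ converge to the projection of $v$ onto the closed convex hull of the range of $A$. These vectors lie in the range. So Theorem 3.2 contains the classical convexity of the closure of the range.

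In any Hadamard space, put $m(A)=\inf_{\partial X}A^\infty$, with $\inf\emptyset=+\infty$. Taking $v=0$ in (ii) and minimizing along each ray of the cone gives

$$\lim_{t\to\infty}\frac{|J_to|}t=\max\{0,-m(A)\}. \tag{3.6}$$

One ray and one resolvent suffice to compute a value of $A^\infty$.

**Proposition 3.4.** *Let $A\in\mathcal M(X)$, $\xi\in\partial X$ and $z_t=J_1(\xi(t))$. Then*
$$A^\infty(\xi)=\sup_{x\in X}\big(b_\xi(J_1x)-b_\xi(x)\big)=\lim_{t\to\infty}\big(b_\xi(z_t)+t\big).$$
*If this number $c$ is finite, then $z_t\sim\xi$ and $t^2-|z_t|^2\le2ct$.*

*Proof.* Let $c$ denote the supremum. For every $x$,
$$b_\xi(J_1x)-\big(d(x,\xi(t))-t\big)\le b_\xi(z_t)+t\le c.$$
This proves the second equality. Clearly $c\le A^\infty(\xi)$, so we may assume that $c<\infty$.

We have $t-c\le-b_\xi(z_t)\le|z_t|\le t+|J_1o|$. Hence $t^2-|z_t|^2\le2t(t-|z_t|)\le2ct$. By (2.5),
$$d^2(z_t,\xi(t))\le|z_t|^2+t^2+2t(c-t)=O(t),$$
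so $z_t\sim\xi$. For $y'=J_\mu y$, inequality (2.3) gives
$$\frac{d^2(y',z_t)-d^2(y,z_t)}\mu\le d^2(y',\xi(t))-d^2(y',z_t).$$
Divide by $2t$ and use Lemma 2.2(iii). We obtain $b_\xi(y')-b_\xi(y)\le\mu c$, so $A^\infty(\xi)\le c$. □

## 4. Existence of solutions

The set of *recession directions* of $A\in\mathcal M(X)$ is
$$\operatorname{Rec}A=\{\xi\in\partial X:A^\infty(\xi)\le0\}.$$
By Theorem 3.2(i), it is closed and contains the geodesic between any two of its points at angle less than $\pi$. For a closed convex set $Z\subset X$, let $\partial Z$ be the set of directions of rays contained in $Z$.

**Lemma 4.1.** *If $A\in\mathcal M(X)$ and $Z=A^{-1}(\mathbf 0)$ is nonempty, then $\operatorname{Rec}A=\partial Z$.*

*Proof.* If a ray with direction $\xi$ is fixed pointwise by the resolvents, nonexpansiveness gives $b_\xi\circ J_\lambda\le b_\xi$.

Conversely, let $\xi\in\operatorname{Rec}A$ and $p\in Z$. The sets $\{b_\xi\le b_\xi(p)-t\}$, $t\ge0$, are invariant under $J_1$. The projections of $p$ onto them trace the ray from $p$ to $\xi$. By Lemma 2.1(ii), this ray lies in $Z$. □

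**Lemma 4.2.** *Suppose $A\in\mathcal M(X)$ has no zero, and let $z_n=J_no$. Then $|z_n|\to\infty$ and*

$$d^2(z_n,z_k)\le|z_k|^2-|z_n|^2\qquad(n<k). \tag{4.1}$$

*Every ultralimit $h$ of $d(\cdot,z_n)-|z_n|$ satisfies $h\circ J_\mu\le h$ for all $\mu>0$.*

*Proof.* With $x=y=o$, inequality (2.3) becomes
$$(k+n)\,d^2(z_n,z_k)\le(k-n)\big(|z_k|^2-|z_n|^2\big).$$
This gives (4.1) and shows that $|z_n|$ is nondecreasing. If it were bounded, $(z_n)$ would be a Cauchy sequence. Its limit would be a zero, since $d(z_n,J_1z_n)\le|z_n|/n$ by Lemma 2.1(i).

Finally, (2.3) gives
$$d^2(J_\mu y,z_n)-d^2(y,z_n)\le\frac\mu n\big(|J_\mu y|^2-|z_n|^2\big),$$
and the right side is negative for large $n$. □

We say that $A$ has a *compact resolvent* if $J_1$ maps bounded sets to relatively compact sets. This is automatic when $X$ is locally compact. A *centre* of a set $S\subset\partial X$ is a point $\xi\in S$ with $\angle(\xi,\eta)\le\pi/2$ for all $\eta\in S$.

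**Theorem 4.3.** *Let $A\in\mathcal M(X)$. Assume that $X$ has finite telescopic dimension or that $A$ has a compact resolvent. If $A$ has no zero, then $\operatorname{Rec}A$ is nonempty and has a centre. Equivalently, (1.1) is solvable if every recession direction makes an angle greater than $\pi/2$ with another one.*

*Proof.* Take $z_n$ and $h$ from Lemma 4.2, and let $u=\pi(h)$. Lemma 3.1(ii) gives $A^\infty(u)\le0$. To show that $u\ne0$, we find $c>0$ such that every large $R$ admits a point $q$ with

$$|q|\le2R,\qquad h(q)\le-cR. \tag{4.2}$$

For the indices with $|z_n|\ge R$, let $y_n\in[o,z_n]$ satisfy $|y_n|=R$.

Suppose first that $X$ has finite telescopic dimension. Here we use the circumradius estimate as Caprace and Lytchak [8] do for nested convex sets. By (4.1), the comparison angle at $o$ between $z_n$ and $z_k$ is at most $\pi/2$. Hence $d(y_n,y_k)\le\sqrt2R$. Fix $\theta\in(\kappa\sqrt2,1)$. By Theorem 2.3, for large $R$ all the $y_n$ lie in a ball of radius $\theta R$. Its centre $q$ satisfies (4.2) with $c=1-\theta$.

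Suppose instead that $A$ has a compact resolvent. By Lemma 2.1(i) and (3.6), $K=\sup_nd(z_n,J_1z_n)$ is finite. Thus
$$d(J_1y_n,z_n)\le|z_n|-R+K,\qquad |J_1y_n|\le R+|J_1o|.$$
The points $J_1y_n$ converge to some $q$ along the ultrafilter defining $h$. For large $R$, this point satisfies (4.2) with $c=\frac12$.

In both cases, take $t=4R/c$. Then
$$\frac{h_t(o)}t\le\frac{h(q)}t+\frac{|q|^2}{2t^2}\le-\frac{c^2}8.$$
Letting $R\to\infty$ and using Lemma 3.1(i) gives $|u|\ge c/2$. So the direction $\xi$ of $u$ belongs to $\operatorname{Rec}A$.

Let $\eta\in\operatorname{Rec}A$. Then $b_\eta(z_n)\le0$, so $d^2(z_n,\eta(t))\le|z_n|^2+t^2$ by (2.5). It follows that $h(\eta(t))\le0$ for all $t$. Hence $-u\cdot\eta\le h^\infty(\eta)\le0$, and $\xi$ is a centre. □

Proposition 6.2 will show that no weaker condition on $\operatorname{Rec}A$ forces a zero. The convexity of $\operatorname{Rec}A$ also lets symmetry take the place of coercivity.

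**Corollary 4.4.** *Let $X$ have finite telescopic dimension and $A\in\mathcal M(X)$. Suppose $J_1$ commutes with a group of isometries that has no common fixed point in $\partial X$. Then $A$ has a zero.*

*Proof.* Otherwise $\operatorname{Rec}A$ is a nonempty complete finite-dimensional CAT(1) space of radius at most $\pi/2$. Such a space has a point fixed by all its isometries [5, Proposition 1.4]. The group preserves $\operatorname{Rec}A$ by Proposition 3.4, which is a contradiction. □

## 5. Boundedness of the solution set

**Theorem 5.1.** *Under the assumptions of Theorem 4.3, $A^\infty>0$ on $\partial X$ if and only if $A^{-1}(\mathbf 0)$ is nonempty and contains no geodesic ray. If $A$ has a compact resolvent, these conditions are equivalent to* **R2**.

*Proof.* The first assertion follows from Lemma 4.1 and Theorem 4.3. If the resolvent is compact, closed bounded subsets of $A^{-1}(\mathbf 0)$ are compact. This convex set then contains a ray whenever it is unbounded. □

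In general "contains no ray" cannot be replaced by "is bounded". An example is the subdifferential of a constant function on the tree formed by segments of lengths $1,2,3,\dots$ with a common endpoint.

We now return to arbitrary Hadamard spaces. Consider the following strengthening of **R2**, in which finitely many test points serve for all $x$.

- **R3**: there are $(y_1,y_1^*),\dots,(y_k,y_k^*)\in gra(A)$ such that $\max_i\langle y_i^*,\overrightarrow{y_ix}\rangle\to+\infty$ as $|x|\to\infty$.

In $\mathcal M(X)$, write $A_n\to A$ if the resolvents converge pointwise. We call $A$ *stable* if, whenever $A_n\to A$, the sets $A_n^{-1}(\mathbf 0)$ are eventually nonempty and contained in one ball. A point $p\in X$ is *enclosed* if, for some finite set $F\subset X$, the Voronoi cell
$$V(p,F)=\{x\in X:d(x,p)\le d(x,q)\text{ for all }q\in F\}$$
is bounded.

**Theorem 5.2.** *For every Hadamard space $X$ the following are equivalent.*

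(i) *Every point of $X$ is enclosed.*

(ii) *No horofunction attains its infimum.*

(iii) *Every $A\in\mathcal M(X)$ satisfying* **R2** *satisfies* **R3**.

(iv) *Every $A\in\mathcal M(X)$ satisfying* **R2** *is stable.*

*If $X$ is geodesically complete, these conditions hold if and only if $X$ is locally compact.*

*Proof.* We begin with an observation.

(∗) Suppose a net $(y_\alpha)$ satisfies $d(p,y_\alpha)=R$ and $\liminf d(q,y_\alpha)\ge R$ for every $q\in X$. Then it lies eventually in each $V(p,F)$.

Indeed, applying the hypothesis and (2.1) to the midpoint of $[p,q]$ gives $\liminf d^2(q,y_\alpha)\ge R^2+\frac12d^2(p,q)$.

(i) ⇒ (ii). Suppose the horofunction $h$ of a net $(x_\alpha)$ is minimal at $p$. Given $R>0$, take $y_\alpha\in[p,x_\alpha]$ at distance $R$ from $p$. For all $q\in X$,
$$0\le h(q)-h(p)\le\liminf d(q,y_\alpha)-R.$$
By (∗), each $V(p,F)$ contains points at distance $R$ from $p$. Since $R$ is arbitrary, $p$ is not enclosed.

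(ii) ⇒ (iii) and (iv). Let $Z=A^{-1}(\mathbf 0)$ be nonempty and bounded. Suppose a horofunction satisfies $h\circ J_1\le h$. By Lemma 2.1(ii), every nonempty sublevel set of $h$ meets $Z$. The sets $Z\cap\{h\le c\}$, $c>\inf h$, then have a common point, contrary to (ii). So there is no such $h$.

It follows that there are a finite set $F$ and numbers $\varepsilon,R>0$ with

$$\max_{x\in F}\big(d(J_1x,z)-d(x,z)\big)\ge\varepsilon\qquad(|z|\ge R). \tag{5.1}$$

Otherwise, for each finite $F$ and each $n$ we could choose $z_{F,n}$ with $|z_{F,n}|\ge n$ at which the maximum is less than $1/n$. A subnet would define a horofunction with $h\circ J_1\le h$.

For $x\in F$ put $y=J_1x$ and $y^*=[\overrightarrow{yx}]\in Ay$. If $x$ attains the maximum in (5.1), then
$$2\langle y^*,\overrightarrow{yz}\rangle\ge d^2(y,z)-d^2(x,z)\ge\varepsilon\,d(y,z).$$
This proves **R3**.

If $A_n\to A$, then for large $n$ the resolvent of $A_n$ satisfies (5.1) with $\varepsilon/2$ in place of $\varepsilon$. By Lemma 4.2, $A_n$ has a zero. By nonexpansiveness, each zero $z$ of $A_n$ satisfies $|z|<R$. Thus $A$ is stable.

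(iii) ⇒ (i). Let $A$ have domain $\{p\}$ and value $Ap=\{[t\overrightarrow{pq}]:t>0,\ q\in X\}$. It belongs to $\mathcal M(X)$ and has the single zero $p$. Let $F$ consist of the points $q$ occurring in **R3**. For $x\in V(p,F)$ and $q\in F$ we have $\langle\overrightarrow{pq},\overrightarrow{px}\rangle\le\frac12d^2(p,q)$. Hence $V(p,F)$ is bounded.

(iv) ⇒ (i). Suppose $p$ is not enclosed, and put $F_0=\{p\}$. Inductively choose $y_n\in V(p,F_{n-1})$ with $d(p,y_n)\ge n$. Let $F_n$ consist of $F_{n-1}\cup\{y_n\}$ and all midpoints of pairs of its points. The closure $Y$ of $\bigcup F_n$ is convex. By the triangle inequality, $[p,y_n]\subset V(p,F_{n-1})$.

Fix $x\in X$ and let $z_n$ be its projection onto $[p,y_n]$. This sequence is bounded and lies in $Y$. The inequality
$$\liminf_n\big(d^2(z_n,q)-d^2(z_n,p)\big)\ge0$$
holds for $q\in\bigcup F_n$, and hence for $q\in Y$. It then holds for all $q\in X$, because $d(z_n,q)\ge d(z_n,P_Yq)$.

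For $q=(1-\theta)p\oplus\theta x$, inequality (2.1) and $d(z_n,x)\le d(p,x)$ give
$$d^2(z_n,q)-d^2(z_n,p)\le\theta\big(\theta\,d^2(p,x)-d^2(z_n,p)\big).$$
Since $\theta\in(0,1)$ is arbitrary, $z_n\to p$. Thus the subdifferentials of the indicator functions of $[p,y_n]$ converge to that of $\{p\}$. Their zero sets are not uniformly bounded, so (iv) fails.

It remains to prove the last assertion. In a locally compact space every horofunction is a Busemann function, so (ii) holds.

Suppose $X$ is geodesically complete and not locally compact. Take a bounded sequence $(y_n)$ whose mutual distances are bounded away from zero, and take limits along a free ultrafilter. The continuous strongly convex function $\lim d^2(\cdot,y_n)$ has a minimizer $p$, with value $r^2>0$. Extend $[p,y_n]$ to a unit speed ray $\gamma_n$.

Let $R>r$ and $q\in X$, and put $q'=(1-\frac rR)p\oplus\frac rRq$. By convexity of the metric,
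$$r\le\lim d(q',y_n)=\lim d(q',\gamma_n(r))\le\frac rR\lim d(q,\gamma_n(R)).$$
So (∗) applies to $\gamma_n(R)$ for every $R>r$, and $p$ is not enclosed. □

The cone $\{(t,x)\in\mathbb R\times\ell^2:\|x\|\le t\}$ is not locally compact. Each of its points $p$ is nevertheless enclosed, with $F=\{p+(1,0)\}$. So the last assertion needs geodesic completeness.

**Corollary 5.3.** *Let $X$ be geodesically complete or have finite telescopic dimension. Positivity of $A^\infty$ on $\partial X$, condition* **R2** *and stability are equivalent for every $A\in\mathcal M(X)$ if and only if every point of $X$ is enclosed.*

*Proof.* By Theorems 5.1 and 5.2, only one point remains. Suppose $X$ has finite telescopic dimension and satisfies (ii) of Theorem 5.2. We must show that a closed convex set $Z$ without rays is bounded.

If it is not, points of $Z$ define a horofunction $h$, and $h\circ P_Z\le h$. Theorem 4.3, applied in the space $Z$ to the subdifferential of $h|_Z$, gives a minimizer of $h$ on $Z$. This point minimizes $h$ on $X$, a contradiction. □

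## 6. Application to convex minimization

For subdifferentials, our recession function is the asymptotic slope of [10, 12].

**Proposition 6.1.** *Let $f:X\to(-\infty,+\infty]$ be convex and lower semicontinuous, with $f(o)<\infty$. Then*
$$(\partial f)^\infty(\xi)=\lim_{t\to\infty}\frac{f(\xi(t))}t\qquad(\xi\in\partial X).$$

*Proof.* Put $y=\xi(t)$ in (2.4), divide by $t$, and let $t\to\infty$. This shows that $(\partial f)^\infty(\xi)$ is at most the limit.

Conversely, let $c=(\partial f)^\infty(\xi)$ be finite and $z_t=J_1(\xi(t))$. By (2.4) with $y=o$ and Proposition 3.4,
$$f(z_t)\le f(o)+\tfrac12\big(t^2-|z_t|^2\big)\le f(o)+ct.$$
Since $z_t\sim\xi$, the points $(1-\frac st)o\oplus\frac stz_t$ converge to $\xi(s)$. Convexity and lower semicontinuity give $f(\xi(s))\le f(o)+cs$. □

This shows that the condition of Theorem 4.3 is optimal.

**Proposition 6.2.** *If $A\in\mathcal M(X)$ and $\operatorname{Rec}A$ has a centre, then some $B\in\mathcal M(X)$ without zeros satisfies $\operatorname{Rec}B=\operatorname{Rec}A$.*

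*Proof.* We may assume that $Z=A^{-1}(\mathbf 0)$ is nonempty and that $o\in Z$. Let $\xi$ be a centre of $\operatorname{Rec}A=\partial Z$. Define $f=e^{b_\xi}$ on $Z$ and $f=+\infty$ elsewhere. This function has no minimizer. By Lemma 2.2(i), it is bounded along every ray from $o$ in $Z$. Hence $\operatorname{Rec}\partial f=\partial Z$ by Proposition 6.1. □

The operators used for (iv) ⇒ (i) in Theorem 5.2 are subdifferentials. We therefore also obtain the following.

**Corollary 6.3.** *Every point of $X$ is enclosed if and only if the following holds for all proper convex lower semicontinuous functions $f_n,f$ on $X$. If the proximal mappings of $f_n$ converge pointwise to those of $f$, and $\operatorname{argmin}f$ is nonempty and bounded, then the sets $\operatorname{argmin}f_n$ are eventually nonempty and uniformly bounded.*

**Example 6.4.** On $\ell^2$ let $f(x)=\sum_k2^{-k}(x_k-1)^2$. Then $(\partial f)^\infty=+\infty$ on the unit sphere, but $f$ has no minimizer. So Theorem 4.3 fails if both of its alternative hypotheses are dropped.

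## 7. Application to fixed point theory

Let $T:X\to X$ be nonexpansive. The corollaries in [22, Section 7] assume the range condition for the operator $z\mapsto[\overrightarrow{(Tz)z}]$. We avoid this assumption by defining $z=J_\lambda x$ as the unique solution of the contraction equation
$$z=\tfrac1{1+\lambda}x\oplus\tfrac\lambda{1+\lambda}Tz.$$
For $v\in C$ put
$$\tau_T(v)=\sup_{x\in X}\big(b_v(Tx)-b_v(x)\big).$$

**Proposition 7.1.** *These mappings $J_\lambda$ are the resolvents of an operator $A_T\in\mathcal M(X)$ whose zeros are the fixed points of $T$. Moreover $A_T^\infty=\tau_T$. In particular, $\tau_T$ is convex.*

*Proof.* For $z=J_\lambda x$ and any $w$, inequality (2.1) gives
$$\frac{d^2(z,x)+d^2(z,w)-d^2(x,w)}\lambda\le d^2(Tz,w)-d^2(z,Tz)-d^2(z,w).$$
For $w=J_\mu y$, add the symmetric inequality. The right sides sum to
$$2\langle\overrightarrow{(Tz)(Tw)},\overrightarrow{zw}\rangle-2d^2(z,w)\le0.$$
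This proves (2.3). Clearly $J_1$ and $T$ have the same fixed points.

Convexity of $b_v$ gives $b_v(z)-b_v(x)\le\lambda\big(b_v(Tz)-b_v(z)\big)$, so $A_T^\infty\le\tau_T$. Conversely, let $c=A_T^\infty(\xi)$ be finite and $z_t=J_1(\xi(t))$. Since $z_t$ is the midpoint of $\xi(t)$ and $Tz_t$,
$$2d^2(Tx,z_t)\le d^2(Tx,\xi(t))+d^2(x,z_t).$$
Subtract $2|z_t|^2$ and divide by $2t$. Proposition 3.4 and Lemma 2.2(iii) give $b_\xi(Tx)\le b_\xi(x)+c$. □

Put $m(T)=\inf_{\partial X}\tau_T$, and measure perturbations by $D(S,T)=\sup_xd(Sx,Tx)$. The distance to an empty class is $+\infty$.

**Theorem 7.2.** *Let $X$ be locally compact or have finite telescopic dimension, and let $T:X\to X$ be nonexpansive.*

(i) *If $T$ has no fixed point, there is $\xi\in\partial X$ such that $T$ maps every horoball centred at $\xi$ into itself.*

(ii) *The distance from $T$ to the nonexpansive mappings without fixed points is $\max\{m(T),0\}$.*

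(iii) *The distance from $T$ to the nonexpansive mappings with a fixed point is $\max\{-m(T),0\}$.*

*Proof.* (i) Apply Theorem 4.3 to $A_T$.

(ii) If $S$ is nonexpansive and $D(S,T)<m(T)$, then $\tau_S>0$ on $\partial X$. So $S$ has a fixed point by (i).

Now let $\varepsilon>\max\{m(T),0\}$, and choose $\xi$ with $\tau_T(\xi)<\varepsilon$. The nonexpansive mapping $\operatorname{prox}_{\varepsilon b_\xi}$ moves each point a distance $\varepsilon$ towards $\xi$. Hence $S=\operatorname{prox}_{\varepsilon b_\xi}\circ T$ satisfies $D(S,T)=\varepsilon$ and $b_\xi\circ S<b_\xi$. It has no fixed point.

(iii) If $Sx=x$, then $D(S,T)\ge d(x,Tx)\ge-\tau_T(\xi)$ for every $\xi\in\partial X$.

Conversely, let $z_t=J_to$ and $\delta_t=d(z_t,Tz_t)=|z_t|/t$. By (3.6), $\delta_t\to\max\{-m(T),0\}$. The nonexpansive mapping $S=\operatorname{prox}_{\delta_td(\cdot,z_t)}\circ T$ fixes $z_t$ and satisfies $D(S,T)\le\delta_t$. □

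**Remark 7.3.** Part (i) is classical for locally compact spaces; see [9, 13]. In finite telescopic dimension, fixed points at infinity of parabolic isometries were obtained in [8]. The case $\partial X=\emptyset$ of (i) was proved for CAT($\kappa$) spaces with $\kappa<0$ by Piątek [21]. Part (iii) uses no hypothesis on $X$ and is a Busemann form of the minimal displacement formula of [9].
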